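\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,enumerate,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\exc}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Pcl}{\mathcal{P}_{\theta^\sharp}}
\newcommand{\bt}{\mathbf{t}}

\title{Transfer learning with designed audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the transfer learning model of Reeve, Cannings and Samworth, the source regression function is a distortion of the target regression function on each cell of an unknown decision tree, and randomly sampled target labels are used to correct for it. We ask what can be achieved when the statistician chooses whom to label. For sequential audits and trees with at least three leaves, we find the minimax excess risk, up to poly-logarithmic factors, in terms of both sample sizes and all parameters of the transfer relationship. Under random sampling, ignorance of the tree costs only a logarithm. Under designed sampling it costs a power of the budget once the margin exponent exceeds one, and the calibration error then depends on smoothness, dimension and tails, even with unlimited source data. We also find the rate for audits conducted in any fixed number of waves, provided that the source is accurate enough or the number of waves reaches an explicit threshold.
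\end{abstract}

\section{Introduction}

Reliable labels are often expensive, while an imperfect substitute is available in bulk. A tax authority screens every return but audits few, and a health service holds routine records on many more people than it can examine. \citet*{RCS}, henceforth RCS, proposed a model for such problems. A source distribution $P$ and a target distribution $Q$ on $\R^d\times\{0,1\}$ have regression functions $\eta_P$ and $\eta_Q$. On each of the $L^*$ cells of a decision tree, $\eta_P$ is close to $g_\ell\circ\eta_Q$, where the transfer function $g_\ell$ crosses the level $g_\ell(1/2)$ with slope at least $\phi$. Neither the tree nor the levels $g_\ell(1/2)$ are known, so the source has to be calibrated against target labels. RCS showed that, with $n$ randomly sampled target labels and margin exponent $\alpha$, calibration contributes a term $(L^*/n)^{(1+\alpha)/(2+\alpha)}$ to the minimax excess risk. Their lower bound uses a fixed tree, so revealing the tree would save at most a logarithm.

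In both of the examples that motivate their model, the target labels are collected for the purpose, from individuals chosen uniformly at random. An agency that commissions an audit, however, can decide whom to audit, and can revise its plan as results arrive. How much does it gain by doing so, and is it then still true that the tree need not be known?

Our main result answers both questions. Suppose for illustration that the source is abundant, that $\phi\le 1/2$, and that $L^*\ge3$ is not too large. Write $\eps_Q^{1+\alpha}$ for the rate of active learning without a source. Up to logarithms, the minimax excess risk of a sequential audit is then
\begin{equation}\label{eq:intro}
\Bigl(\frac{L^*}{n}\Bigr)^{(1+\alpha)/2}\quad\text{if }\alpha\le1,\qquad\qquad
\frac{L^*}{n}\,\eps_Q^{\alpha-1}\quad\text{if }\alpha>1.
\end{equation}
If the tree and $\eta_P$ are revealed, the first rate is attainable for every $\alpha$. The gap arises because, on a small cell, the distortion may exactly cancel a change in $\eta_Q$. Such a cell leaves no trace in the source and must be found by search. Smoothness and tail conditions limit the number of places where it can hide, which is why a nonparametric quantity enters the calibration error. Since audits are usually run in a few waves, we treat a fixed number of waves as well; the rate is then given by a small linear programme.

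Earlier work on active learning covers the two ingredients of \eqref{eq:intro} separately. \citet{Minsker} and \citet{LCK} obtain $\eps_Q^{1+\alpha}$ for H\"older regression functions, under near-uniform marginals and, in the latter paper, arbitrary marginals on a cube. \citet{HY} study VC classes that contain the Bayes classifier, with no smoothness assumption. The change of behaviour at $\alpha=1$ is their discovery: they obtain $n^{-(1+\alpha)/2}$ for $\alpha\le1$, and $n^{-1}$ for $\alpha>1$ when the class has infinite star number, as trees with three leaves do. The second rate in \eqref{eq:intro} is polynomially faster than both $\eps_Q^{1+\alpha}$ and $n^{-1}$, and our class of classifiers is estimated from the source and need not contain the Bayes classifier. Adaptive requests for target labels are studied by \citet{KM} and \citet{HK} in transfer models that need no calibration. See also \citet{GWZ} for batch active learning, \citet{JM} for batched nonparametric bandits and \citet{SM} for active learning of decision trees.

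Several devices in our proofs are borrowed. Repeated queries at one point go back to \citet{Kaariainen}, and limiting the effort spent on noisy points to \citet{HY}. Our audit is a form of successive elimination \citep{EMM}. The difficulty of finding a short interval was pointed out by \citet{Dasgupta}, and our wave-by-wave lower bound follows the round elimination arguments used for bandit problems \citep{AAAK,TZZ}. The source-based classifiers, and the idea of a lattice attached to a background measure, are taken from RCS.

Section~\ref{sec:setting} states the model and the minimax theorem, Section~\ref{sec:method} describes a procedure that attains the rate, and Section~\ref{sec:conc} lists what is left open. The upper and lower bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and two auxiliary results in the Appendix. We write $[n]:=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm and $B_r(x)$ for the open ball of radius $r$ about $x$. An infimum over the empty set is $\infty$.

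\section{Statistical setting and main result}\label{sec:setting}

Let $\mu_P,\mu_Q$ be the marginal distributions of the covariates, put $u:=\eta_Q-1/2$, and let $f^*:=\one_{\{u\ge0\}}$ be the Bayes classifier for $Q$. A classifier $f:\R^d\to\{0,1\}$ has excess risk $\exc(f):=2\int_{\{f\ne f^*\}}|u|\,d\mu_Q$. A \emph{decision tree partition} with $L$ cells is obtained from $\{\R^d\}$ in $L-1$ steps, each of which splits one cell by a half-space $\{x:x_j\ge s\}$. The \emph{lower density} of a probability measure $\mu$ is $\omega_{\mu,d_0}(x):=\inf_{0<r<1}\mu(B_r(x))/r^{d_0}$. The following four assumptions are those of RCS.

\begin{assumption}[Transfer]\label{as:transfer}
For some $\Delta\in[0,1)$ and $\phi\in(0,1)$, there are a decision tree partition $\{\mathcal X_1,\ldots,\mathcal X_{L^*}\}$ and functions $g_\ell:[0,1]\to[0,1]$ such that $|\eta_P-g_\ell\circ\eta_Q|\le\Delta$ on $\mathcal X_\ell$ and $\{g_\ell(z)-g_\ell(1/2)\}/(z-1/2)\ge\phi$ for $z\neq1/2$.
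\end{assumption}

\begin{assumption}[Marginals]\label{as:tails}
For some $1\le d_Q\le d_P\le d$, $\gamma_P,\gamma_Q>0$ and $C_{P,Q}>1$, and all $\xi>0$,
\[
\mu_Q(\omega_{\mu_Q,d_Q}<\xi)\le C_{P,Q}\,\xi^{\gamma_Q},\qquad
\mu_Q(\omega_{\mu_P,d_P}<\xi)\le C_{P,Q}\,\xi^{\gamma_P}.
\]
\end{assumption}

\begin{assumption}[Margin]\label{as:margin}
For some $\alpha>0$ and $C_M\ge1$, we have $\mu_Q(|u|<\zeta)\le C_M\zeta^\alpha$ for all $\zeta>0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
For some $\beta\in(0,1]$ and $C_S\ge1$, we have $|u(x)-u(y)|\le C_S\|x-y\|^\beta$ for all $x,y\in\R^d$.
\end{assumption}

Let $\theta$ collect the parameters of Assumptions~\ref{as:tails}--\ref{as:smooth}, let $\theta^\sharp:=(\Delta,\phi,L^*,\theta)$, and let $\Pcl$ be the corresponding class of pairs $(P,Q)$. We depart from RCS only in how target labels are obtained.

\begin{definition}[Audits]
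The auditor knows $\mu_Q$, holds an independent sample $\mathcal D_P$ of size $n_P\ge1$ from $P$, and may make $n\ge2$ queries. A query at $x\in\R^d$ returns a fresh $\mathrm{Bernoulli}(\eta_Q(x))$ label. In a \emph{$K$-wave audit} the queries are made in $K$ batches, each chosen using $\mathcal D_P$, the results of earlier batches and external randomness; the auditor then returns a classifier $\hat f$. The case $K=\infty$, with no limit on the number of batches, is a \emph{sequential audit}. We write $\mathfrak R_K$ for the infimum of $\sup_{(P,Q)\in\Pcl}\E\,\exc(\hat f)$ over $K$-wave audits.
\end{definition}

Knowledge of $\mu_Q$ stands for unlimited unlabelled data; the lower bound of RCS for random audits allows it too. Our procedure queries only points drawn from $\mu_Q$. By continuity of $\eta_Q$, a repeated query can be replaced by a query of a new individual arbitrarily close by.

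Write $\gamma:=\gamma_Q$, $D:=d_Q/\beta$, $b:=2+D$ and $b_P:=2+d_P/\beta$, and define
\[
\eps_P:=(\phi^2n_P)^{-1/(b_P+\alpha/\gamma_P)}+\frac{\Delta}{\phi},\qquad
\eps_Q:=n^{-1/(b-\alpha+\alpha/\gamma)}.
\]

\begin{definition}[Ladders]
For $K\in\N$ and real $n>0$, an \emph{$n$-ladder} is a sequence $\bt=(t_0,\ldots,t_K)$ with $1\ge t_0\ge\cdots\ge t_K>0$ and
\begin{equation}\label{eq:ladder}
n\,t_0^{\alpha/\gamma}\,t_j^{b}\le t_{j-1}^\alpha\qquad\text{for all }j\in[K].
\end{equation}
Its \emph{load} is $m(\bt):=n\max_{j\in[K]}t_j^2/t_{j-1}^\alpha$. Given $L\in[1,\infty]$, its \emph{value} is $t_K\min\{t_K^\alpha,L/m(\bt)\}$. For $T\in(0,1]$, let $\Psi_K(L,T)$ be the supremum of the values of $n$-ladders with $t_0\le T$. Restricting to constant ladders gives
\[
\Psi_\infty(L,T):=\max_{0<t\le T\wedge\eps_Q}\min\bigl\{t^{1+\alpha},\,Lt^{\alpha-1}/n\bigr\}.
\]
\end{definition}

To interpret this, think of wave $j$ as searching a region of mass $t_{j-1}^\alpha$ for sites where $|u|$ is below $t_j$. Each site needs $t_j^{-2}$ queries, so the wave runs out of budget if sites have mass less than $1/m(\bt)$. Condition~\eqref{eq:ladder} says that Assumptions~\ref{as:tails} and~\ref{as:smooth} leave room for enough distinct sites. The value is the cost of overlooking $L$ of them, capped by the margin condition. After taking logarithms, $\Psi_K$ is given by a linear programme.

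\begin{theorem}\label{thm:main}
Fix $\theta^\sharp$ with $L^*\ge3$, $d_P,d_Q\in\N$, $\gamma b>1$, $\gamma_Pb_P>1$, $\alpha\beta\le d_Q$, $\gamma_P(1-\gamma)\le\gamma$ and $C_M\ge1+4^\alpha$. Let $K\in\N\cup\{\infty\}$, and suppose that
\begin{equation}\label{eq:either}
\eps_P\le\eps_Q\qquad\text{or}\qquad\gamma\le\sum_{0\le j<K}(b/\alpha)^j .
\end{equation}
Put $\Gamma_K:=(\eps_P\wedge\eps_Q)^{1+\alpha}+\Psi_K(L^*,1-\phi)$ and $\Lambda:=\log\{L^*d(n_P+n)\}$. There are $c_*,C>0$, depending only on $\theta$ and $K$, such that
\[
c_*\Gamma_K\le\mathfrak R_K\le C\Lambda^{C}\,\Gamma_K.
\]
The lower bound holds without \eqref{eq:either}.
\end{theorem}

The inequalities imposed on $\theta$ follow from those in Theorem~1 of RCS. Condition~\eqref{eq:either} always holds for sequential audits. It holds for every $K$ when $\gamma\le1$, which covers arbitrary marginals on a cube.

For sequential audits the theorem is explicit. With $\bar t:=\eps_Q\wedge(1-\phi)$, the quantity $\Gamma_\infty$ is within a factor of two of
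\begin{equation}\label{eq:seq}
(\eps_P\wedge\eps_Q)^{1+\alpha}+\min\biggl\{\Bigl(\frac{L^*}{n}\Bigr)^{(1+\alpha)/2}+\frac{L^*}{n}\,\bar t^{\,\alpha-1},\ \bar t^{\,1+\alpha}\biggr\}.
\end{equation}
The source error $\eps_P^{1+\alpha}$ is the same as for a random audit. The lower bound for the second term uses only affine transfer functions, with $\Delta=0$, and it persists if $\eta_P$ is revealed on the support of $\mu_Q$. The next result, proved in the Appendix by a standard disagreement-based argument, therefore shows that $L^*\bar t^{\,\alpha-1}/n$ is the price of not knowing the tree.

\begin{proposition}\label{prop:known}
Let $\Delta=0$. If the auditor is told the partition, and the values of $\eta_P$ on the support of $\mu_Q$, then some sequential audit has $\E\,\exc(\hat f)\le C(L^*\log^2(n)/n)^{(1+\alpha)/2}$, where $C$ depends only on $\alpha$ and $C_M$.
\end{proposition}

When $\alpha>1$ and $L^*\le n\bar t^{\,2}$, revealing the tree thus reduces the risk by a factor of at least $(n\bar t^{\,2}/L^*)^{(\alpha-1)/2}$, up to logarithms. The proposition also suggests why some restriction on $L^*$ is needed in Theorem~\ref{thm:main}: a tree with one leaf is always known.

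For a numerical example, take $d_Q=2$, $\beta=\gamma=1$, $\alpha=2$, $\phi=1/2$ and $L^*=3$, with $\eps_P$ negligible. Write $t_j=n^{-x_j}$ and $\delta:=\min_j(x_j-x_{j-1})$. A ladder has value of order $n^{-\max(3x_K,\,x_K+1-2\delta)}$. Condition~\eqref{eq:ladder} forces $x_1\ge1/4$, and is satisfied by $x_j=1/4+(j-1)\delta$ for $\delta\in[0,1/4]$. Optimising over $\delta$ gives the middle three entries below.
\begin{center}
\begin{tabular}{c|ccc|c}
Random audit & One wave & Two waves & Three or more & Known tree (upper bound)\\\hline
\rule{0pt}{2.6ex}$n^{-3/4}$ & $n^{-3/4}$ & $n^{-9/8}$ & $n^{-5/4}$ & $n^{-3/2}$
\end{tabular}
\end{center}
In this example a sequential audit that exploits only smoothness attains $n^{-3/4}$, and the bound of \citet{HY} for VC classes is $n^{-1}$.

\section{Methodology and upper bound}\label{sec:method}

Our procedure draws a large unlabelled sample, whose members we call \emph{anchors}, and spends its queries on certifying the sign of $u$ at as many anchors as it can. The certified signs are free of noise, and are used to choose among classifiers built from the source. Nearby anchors share their queries, which is how smoothness helps.

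The inputs are $\theta$, a number of waves $K\in\N$ and a level $T\in(0,1/2]\cup\{1\}$. Let $N:=n_P+n$ and $\lambda:=C_0\log N$, where $C_0$ is a sufficiently large constant depending only on $\theta$. Write $\omega:=\omega_{\mu_Q,d_Q}$ and $r_t:=\{t/(8C_S)\}^{1/\beta}$, so that $u$ varies by at most $t/8$ over a distance $r_t$.

We first choose a region $U$ to audit. If $T=1$, let $U:=\R^d$. Otherwise, consider a closed ball of radius $r\ge0$ centred at a source point $X_i^P$, containing $k$ source points with mean label $\bar Y$. Call it \emph{high} if $\bar Y-\sqrt{\lambda/k}\ge1/2-T$ and \emph{low} if $\bar Y+\sqrt{\lambda/k}\le1/2+T$; it may be both or neither. Let $\rho_+(x)$ and $\rho_-(x)$ be the infima of $\|x-X_i^P\|+r$ over high and low balls respectively, and set
\[
U:=\{\rho_+\vee\rho_-\le r_T\},\qquad f_0:=\one_{\{\rho_+\le\rho_-\}}.
\]
In either case let $U^+:=\{x:\dist(x,U)\le r_T\}$.

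We next describe the audit. Let $\mathcal M$ and $\Xi$ be the sets of integer powers of two in $[1,n^{1+\alpha/2}]$ and $[N^{-(2+2\alpha)/\gamma},1]$ respectively. Draw independent anchors $Z_i\sim\mu_Q$ for $i\le\max\mathcal M$; coinciding anchors are counted with multiplicity. Let $A_\xi:=U^+\cap\{\xi\le\omega<2\xi\}$ and $n':=\lfloor n/(K|\mathcal M||\Xi|)\rfloor$. For each $(\xi,m)\in\Xi\times\mathcal M$, in parallel, perform the following \emph{run}. Initially the active anchors are those of $Z_1,\ldots,Z_m$ that lie in $A_\xi$. In each wave, while active anchors remain:
\begin{enumerate}
\item Make $n'$ queries, each at an active anchor chosen independently and uniformly.
\item Retire an active anchor $z$ if, for some $r\ge0$, the $k\ge1$ queries from Step~1 within distance $r$ of $z$ have mean label $\bar Y$ satisfying
\[
|\bar Y-1/2|\ge3\bigl(C_Sr^\beta+\sqrt{\lambda/k}\bigr).
\]
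Record the pair $(z,v)$, where $v:=\frac23(\bar Y-1/2)$ for the least such $r$.
\end{enumerate}
Taking maxima over the pairs recorded in all runs, define
\[
\hat u(x):=\max_{(z,v)}\bigl(v-C_S\|x-z\|^\beta\bigr)_+-\max_{(z,v)}\bigl(-v-C_S\|x-z\|^\beta\bigr)_+,
\]
with $\hat u:=0$ if nothing was recorded.

It remains to calibrate the source. We use the following consequence of Corollaries~9 and~14 in the arXiv version of RCS, applied to their tree-calibrated nearest neighbour classifiers with robustness parameter in $[n_P]$. For each $L\in\N$ there is a set $\mathcal F_L$ of at most $n_P\{Ld(n_P+1)\}^{2L}$ classifiers, computed from $\mathcal D_P$ alone, such that if $\gamma_Pb_P>1$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:RCS}
\min_{f\in\mathcal F_{L^*}}\exc(f)\le C\biggl\{\Bigl(\frac{1\vee\log(n_P/\delta)}{\phi^2n_P}\Bigr)^{\frac{1+\alpha}{b_P+\alpha/\gamma_P}}+\Bigl(\frac\Delta\phi\Bigr)^{1+\alpha}\biggr\},
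\end{equation}
where $C$ depends only on $\theta$. Put
\[
\bar n:=\frac{n}{K\lambda^{d_Q+6}},\qquad\bar\eps:=\bar n^{-1/(b-\alpha+\alpha/\gamma)},\qquad
\mathcal S:=\{T,T/2,T/4,\ldots\}\cap(\bar n^{-1/2},\infty).
\]
For $s\in\mathcal S$, let $m_s^\circ$ be the infimum of the loads of $\bar n$-ladders with $t_0\le T$ and $t_K=s$. Let $m_s$ be the largest power of two strictly less than
\begin{equation}\label{eq:ms}
\min\bigl\{m_s^\circ,\ \bar ns^2/(s\wedge\bar\eps)^\alpha\bigr\}.
\end{equation}
This minimum lies between $\bar ns^2>1$ and $\bar n^{1+\alpha/2}$, so $m_s\in\mathcal M$. We will see that the audit certifies all of the first $m_s$ anchors in $U$ at which $|u|\ge s$. Define
\[
N_s(f):=\bigl|\bigl\{i\le m_s:Z_i\in U,\ |\hat u(Z_i)|\ge s/4,\ f(Z_i)\ne\one_{\{\hat u(Z_i)>0\}}\bigr\}\bigr|
\]
and $\kappa_L:=\log|\mathcal F_L|+L+\lambda$. Let $(\tilde L,\tilde f)$ minimise
\[
J_L(f):=\sum_{s\in\mathcal S}s\min\biggl\{s^\alpha,\ (m_ss^D)^{-\gamma},\ \frac{N_s(f)+\kappa_L}{m_s}\biggr\}
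\]
over $L\in\N$ and $f\in\mathcal F_L$; the criterion takes only finitely many values. Our classifier $\hat f$ equals $f_0$ outside $U$, equals $\one_{\{\hat u>0\}}$ on $U\cap\{\hat u\ne0\}$, and equals $\tilde f$ elsewhere.

\begin{theorem}\label{thm:upper}
Fix $\theta^\sharp$ with $\gamma b>1$, $\gamma_Pb_P>1$ and $\alpha\beta\le d_Q$, and let $K\in\N$. Suppose that $T=1$ or $1-\phi+\Delta\le T\le1/2$. There is $C>0$, depending only on $\theta$, such that
\[
\sup_{(P,Q)\in\Pcl}\E\,\exc(\hat f)\le C(K\Lambda)^C\bigl\{\eps_P^{1+\alpha}+\Psi_K(L^*,T)\bigr\}.
\]
If $T=1$, then the left-hand side is also at most $C(K\Lambda)^C\Psi_K(\infty,1)$.
\end{theorem}

With $T=1$, the procedure does not use $\Delta$, $\phi$ or $L^*$, and its queries do not depend on the source data. By Lemma~\ref{lem:ladders}(i), this choice attains the rate in Theorem~\ref{thm:main} whenever $\phi$ is bounded away from one. In that case the audit can be carried out before the source is seen, at no more than a logarithmic cost in worst-case risk.

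\section{Conclusion}\label{sec:conc}

Choosing whom to audit can improve the rate of transfer learning by a power of the budget. When $\alpha>1$, it also changes the main difficulty from estimating one threshold per cell to finding cells that the source conceals. Our bounds need not match for finite $K$ when both conditions in \eqref{eq:either} fail, and our lower bound does not cover $L^*\le2$. The procedure uses $\theta$, needs a bound on $1-\phi+\Delta$ to benefit from $\phi$ close to one, and, like that of RCS, searches over all trees. We have not tried to optimise the logarithmic factors.

\section{Proofs of Theorem~\ref{thm:upper} and the upper bound in Theorem~\ref{thm:main}}\label{sec:upper}

We treat the three stages of the procedure in turn, under the hypotheses of Theorem~\ref{thm:upper}. The letter $C$ denotes constants that depend only on $\theta$.

\subsection{The audited region}

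Let $E_0$ be the event that, for every closed ball centred at a source point and containing $k$ source points, the mean label is within $\sqrt{\lambda/k}$ of the mean of $\eta_P$ at those points. Hoeffding's inequality gives $\Prob(E_0^c)\le2n_P^2e^{-2\lambda}$.

\begin{lemma}\label{lem:screen}
On $E_0$ we have $U^+\subseteq\{|u|<5T\}$. Moreover,
\[
\E\Bigl(\one_{E_0}\int_{U^c\cap\{f_0\ne f^*\}}|u|\,d\mu_Q\Bigr)\le C\lambda^C\eps_P^{1+\alpha}.
\]
\end{lemma}
\begin{proof}
There is nothing to prove if $T=1$, so let $T\le1/2$, whence $\phi\ge1/2$. Taking $z\in\{0,1\}$ in Assumption~\ref{as:transfer} gives $|g_\ell(1/2)-1/2|\le(1-\phi)/2$. Hence $\eta_P\ge1/2-T+u/2$ where $u\ge0$, and $\eta_P\le1/2+T+u/2$ where $u\le0$. On $E_0$, a high ball contains a point with $\eta_P\ge1/2-T$, and so with $u\ge-4T$. Treating low balls similarly, we obtain
\begin{equation}\label{eq:rho}
-4T-C_S\rho_+^\beta\le u\le4T+C_S\rho_-^\beta,
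\end{equation}
which gives the first claim.

Suppose that $u(x)=t>0$; negative values are handled symmetrically. Let $t':=t\wedge T$ if $t\le5T$ and $t':=t$ otherwise, so that $t/5\le t'\le t$. Suppose that $B_{r_{t'}/3}(x)$ contains at least $25\lambda/t^2$ source points. The closed ball of radius $2r_{t'}/3$ about one of them contains them all, and $\eta_P\ge1/2-T+7t/16$ throughout it. On $E_0$ this ball is high, since $7/16>2/5$, and thus $\rho_+(x)\le r_{t'}$. If $f_0$ errs at $x$, then $\rho_-(x)\le r_{t'}$ too. By \eqref{eq:rho}, $t\le4T+t/8$, so $t\le 5T$, $t'\le T$ and $x\in U$.

By the Chernoff bound, the required number of source points is present with probability at least $1-e^{-\lambda}$, unless $n_P\,\omega_{\mu_P,d_P}(x)\,t^{b_P}\le C\lambda$. By Assumptions~\ref{as:tails} and~\ref{as:margin}, the expectation in the lemma is therefore at most
\[
e^{-\lambda}+C\sum_{s\in\{1/2,1/4,\ldots\}}s\min\Bigl\{s^\alpha,\Bigl(\frac{\lambda}{n_Ps^{b_P}}\Bigr)^{\gamma_P}\Bigr\}
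\le C\Bigl(\frac{\lambda}{n_P}\Bigr)^{\frac{1+\alpha}{b_P+\alpha/\gamma_P}},
\]
where we used $\gamma_Pb_P>1$.
\end{proof}

\subsection{Certification of anchors}

In this subsection the constants $C$ do not depend on $C_0$, so we may assume that $\lambda$ exceeds any of them. We may also assume that $|\mathcal M|,|\Xi|,|\mathcal S|\le\lambda$. Put $\varrho_s:=r_s/\lambda$. Let $E$ be the event that $E_0$ holds, that \eqref{eq:RCS} holds with $\delta=N^{-(1+\alpha)}$, and that the following hold.
\begin{enumerate}[(a)]
\item In every run and wave, for every active $z$ and $r\ge0$, we have $|\bar Y-1/2-u(z)|\le C_Sr^\beta+\sqrt{\lambda/k}$ whenever $k\ge1$. Also, $k$ is at least half of its conditional expectation given the past, whenever that expectation is at least $8\lambda$.
\item If $m\in\mathcal M$ and $A$ is one of the sets $A_\xi$ or $\{|u|<2^{-j}\}$, $j=0,\ldots,\lfloor\lambda\rfloor$, then at most $2m\mu_Q(A)+\lambda$ of $Z_1,\ldots,Z_m$ lie in $A$.
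\item Every anchor has $\omega(Z_i)\ge\min\Xi$. If $s\in\mathcal S$ and $\lfloor i/2\rfloor\omega(Z_i)\varrho_s^{d_Q}\ge\lambda$, then $B_{\varrho_s}(Z_i)$ contains an anchor with index at most $i/2$.
\item For $s\in\mathcal S$, the set of $x$ such that $m_s\omega(x)\varrho_s^{d_Q}\ge\lambda$ but $B_{\varrho_s}(x)$ contains none of $Z_1,\ldots,Z_{m_s}$ has $\mu_Q$-measure at most $e^{-\lambda/2}$.
\item For $L\in\N$, $f\in\mathcal F_L$, $s\in\mathcal S$ and $s'\in\{s,s/4\}$, the number of $Z_1,\ldots,Z_{m_s}$ in $A:=U\cap\{|u|\ge s',f\ne f^*\}$ lies between $m_s\mu_Q(A)/2-\kappa_L$ and $2m_s\mu_Q(A)+\kappa_L$.
\end{enumerate}
By Assumption~\ref{as:tails}, the first part of (c) fails with probability at most $CN^{-(1+\alpha)}$. The rest of (a)--(d) consists of at most $\lambda^CN^C$ statements, since only finitely many balls about an anchor contain distinct sets of anchors. Each fails with probability at most $2e^{-\lambda/2}$, by the inequalities of Hoeffding and Chernoff or, for (d), by Fubini's theorem and Markov's inequality. The anchors are independent of $\mathcal D_P$, so Bernstein's inequality shows that (e) fails with probability at most $4|\mathcal S|\sum_L|\mathcal F_L|e^{-\kappa_L}\le4\lambda e^{-\lambda}$. For large $C_0$, therefore,
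\begin{equation}\label{eq:PE}
\Prob(E^c)\le CN^{-(1+\alpha)}.
\end{equation}

For the rest of this subsection, assume that $E$ holds and $\mathcal S\neq\emptyset$. Then $\bar n>1$ and $n'\ge\lambda^{d_Q+4}\bar n/2$. By (a), every recorded pair has $v/u(z)\in[1/2,1]$. Consequently
\begin{equation}\label{eq:sound}
\hat u(x)\text{ lies between }0\text{ and }u(x)\text{ for every }x.
\end{equation}
Let $M_j$ be the number of anchors active in a given run after wave $j$. If $|u(z)|\ge t$ and at least $64\lambda/t^2$ queries fall within $r_t$ of $z$, then the error bound in (a) is at most $t/4$, and $z$ retires. The second part of (a) now gives the following rule.
\begin{itemize}
\item[(R)] An active anchor $z$ with $|u(z)|\ge t$ retires in wave $j$ if at least $128\lambda M_{j-1}/(n't^2)$ active anchors, including $z$ itself, lie within distance $r_t$ of $z$.
\end{itemize}
With the run $(\xi,m)$ we associate $t_0:=T\wedge\xi^{\gamma/\alpha}$, $\xi_0:=t_0^{\alpha/\gamma}\le\xi$ and
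\begin{equation}\label{eq:runladder}
t_j:=\min\biggl\{t_{j-1},\ \Bigl(\frac{mt_{j-1}^\alpha}{\bar n}\Bigr)^{1/2},\ \Bigl(\frac{t_{j-1}^\alpha}{\bar n\xi_0}\Bigr)^{1/b}\biggr\}.
\end{equation}
This is an $\bar n$-ladder with load at most $m$.

\begin{lemma}\label{lem:count}
There is $C_1$, depending only on $\theta$, such that $M_j\le C_1\lambda\max(mt_j^\alpha,1)$ in every run, for $0\le j\le K$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:screen} and Assumptions~\ref{as:tails} and~\ref{as:margin} give $\mu_Q(A_\xi)\le Ct_0^\alpha$. By (b), and because $m2^{-\alpha\lfloor\lambda\rfloor}\le1$, we can choose $C_1$ so that the claim holds for $j=0$ and so that, for every $t\in(0,1]$, at most $(C_1-1)\lambda\max(mt^\alpha,1)$ of the first $m$ anchors have $|u|<t$.

Suppose that the claim holds for $j-1$. Since $M_j\le M_{j-1}$, we may assume that $t_j<t_{j-1}$ and $mt_{j-1}^\alpha>1$, so that $M_{j-1}\le C_1\lambda mt_{j-1}^\alpha$. It suffices to show that at most $mt_j^\alpha$ anchors with $|u|\ge t_j$ survive wave $j$. If the second term in \eqref{eq:runladder} is the minimum, then $M_{j-1}\le C_1\lambda\bar nt_j^2$. The threshold in (R) with $t=t_j$ is then at most one, and none survive.

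Otherwise $t_j^b=t_{j-1}^\alpha/(\bar n\xi_0)$. Let $t=2^it_j\le1/2$ with $i\ge0$, and take a maximal $r_t/2$-separated subset of the active anchors with $t\le|u|<2t$. The open balls of radius $r_t/4$ about its points are disjoint, lie in $\{|u|<3t\}$, and each have mass at least $\xi_0(r_t/4)^{d_Q}$. These anchors can therefore be split into at most $Ct^{\alpha-D}/\xi_0$ groups of diameter at most $r_t$. By (R), each group has at most $128\lambda M_{j-1}/(n't^2)$ survivors. Summing over $i$ and using $b-\alpha\ge2$, the number of survivors with $|u|\ge t_j$ is at most
\[
\frac{C\lambda t_j^{\alpha-b}M_{j-1}}{n'\xi_0}\le\frac{CC_1\lambda^2\bar n}{n'}\,mt_j^\alpha\le mt_j^\alpha.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:certify}
Let $s\in\mathcal S$ and $x\in U$ satisfy $|u(x)|\ge s$, and suppose that $B_{\varrho_s}(x)$ contains one of $Z_1,\ldots,Z_{m_s}$. Then $|\hat u(x)|\ge s/4$.
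\end{lemma}
\begin{proof}
Starting from that anchor, use (c) to move to a nearby anchor with at most half the index, for as long as (c) applies. There are at most $\log_2m_s\le\lambda-1$ moves. We end at an anchor $z=Z_i$ with $\|z-x\|\le r_s$ and $i\le3\lambda/\{\omega(z)\varrho_s^{d_Q}\}$. In particular $|u(z)|\ge7s/8$, and $z\in A_\xi$ for some $\xi\in\Xi$. Let $m$ be the least power of two with $m\ge i$. Then $z$ takes part in the run $(\xi,m)$, and
\begin{equation}\label{eq:mbound}
m\le m_s,\qquad m\le C\lambda^{d_Q+1}/(\xi_0s^D).
\end{equation}
We claim that the ladder \eqref{eq:runladder} of this run satisfies
\begin{equation}\label{eq:claim}
t_{K-1}^\alpha\min\{m,\ 1/(\xi_0s^D)\}\le\bar ns^2 .
\end{equation}
Suppose not, so that $\bar ns^2<mt_{K-1}^\alpha$ and $\bar n\xi_0s^b<t_{K-1}^\alpha$. If $t_0\ge s$, then $(t_0,t_1\vee s,\ldots,t_{K-1}\vee s,s)$ is an $\bar n$-ladder with load at most $m$. Indeed, steps that end above $s$ are unchanged, and steps that end at $s$ start from at least $t_{K-1}$. This contradicts $m\le m_s<m_s^\circ$. If $t_0<s$, then $\bar n\xi_0t_0^b<t_0^\alpha$, which means that $t_0<\bar\eps$. Hence $\bar ns^2<m_s(s\wedge\bar\eps)^\alpha$, again contradicting \eqref{eq:ms}.

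Lemma~\ref{lem:count}, \eqref{eq:mbound} and \eqref{eq:claim} give $M_{K-1}\le C\lambda^{d_Q+2}\bar ns^2$. The threshold in (R) with $j=K$ and $t=7s/8$ is thus at most one, so $z$ retires in some wave. Its recorded value has $|v|\ge7s/16$, and by \eqref{eq:sound}, $|\hat u(x)|\ge7s/16-s/8\ge s/4$.
\end{proof}

\subsection{Calibration and completion of the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\lesssim$ for an inequality up to a factor $C(K\Lambda)^C$, and work on $E$. For $s\in\mathcal S$, let
\[
W_s:=U\cap\{s\le|u|<5s,\ \hat u=0,\ \tilde f\ne f^*\}.
\]
We have three bounds on its measure. First, $\mu_Q(W_s)\le Cs^\alpha$. Second, Lemma~\ref{lem:certify}, (d) and Assumption~\ref{as:tails} give
\[
\mu_Q(W_s)\le C\{\lambda/(m_s\varrho_s^{d_Q})\}^\gamma+e^{-\lambda/2}\lesssim(m_ss^D)^{-\gamma}.
\]
Third, by Lemma~\ref{lem:certify} and \eqref{eq:sound}, $N_s(\tilde f)$ counts every one of the first $m_s$ anchors in $U\cap\{|u|\ge s,\tilde f\ne f^*\}$. So (e) gives $\mu_Q(W_s)\le2\{N_s(\tilde f)+\kappa_{\tilde L}\}/m_s$.

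By \eqref{eq:sound} and Lemma~\ref{lem:screen}, a point of $U$ at which $\hat f$ errs lies in some $W_s$ or has $|u|\le5(T\wedge\bar n^{-1/2})$; this is also true if $\mathcal S$ is empty. Using Lemma~\ref{lem:ladders}(ii), we deduce that
\begin{equation}\label{eq:onU}
\int_{U\cap\{\hat f\ne f^*\}}|u|\,d\mu_Q\lesssim\Psi_K(1,T)+J_{\tilde L}(\tilde f).
\end{equation}

For $L\in[1,\infty]$, put $\psi_s(L):=s\min\{s^\alpha,(m_ss^D)^{-\gamma},L/m_s\}$. We claim that $\psi_s(L)\lesssim\Psi_K(L,T)$. By Lemma~\ref{lem:ladders}(i), it is enough to bound $\psi_s(L)$ by a constant multiple of the supremum of the values of $\bar n$-ladders with $t_0\le T$. This is immediate if the minimum in \eqref{eq:ms} is $m_s^\circ$. That is always so when $s\le\bar\eps$, since the constant ladder at $s$ is then available. In the remaining case, $\bar\eps<s\le T$ and $2m_s\ge\bar ns^2/\bar\eps^{\,\alpha}$. Since $\gamma b>1$,
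\[
s(m_ss^D)^{-\gamma}\le2^\gamma s\,\bar\eps^{\,\alpha}(\bar\eps/s)^{\gamma b}\le2^\gamma\bar\eps^{\,1+\alpha},\qquad
\frac{sL}{m_s}\le\frac{2L\bar\eps^{\,\alpha-1}}{\bar n}.
\]
Comparison with the constant ladder at $\bar\eps$ proves the claim.

For $f\in\mathcal F_{L^*}$, \eqref{eq:sound} and (e) give $N_s(f)\le2m_s\mu_Q(|u|\ge s/4,f\ne f^*)+\kappa_{L^*}$. Moreover, $\sum_{s}s\,\mu_Q(|u|\ge s/4,f\ne f^*)\le4\exc(f)$ and $\kappa_{L^*}\le CL^*\Lambda$. Hence, by \eqref{eq:RCS},
\[
J_{\tilde L}(\tilde f)\lesssim\min_{f\in\mathcal F_{L^*}}\exc(f)+\sum_{s\in\mathcal S}\psi_s(L^*)\lesssim\eps_P^{1+\alpha}+\Psi_K(L^*,T).
\]
We also have $J_{\tilde L}(\tilde f)\le\sum_s\psi_s(\infty)\lesssim\Psi_K(\infty,T)$. Both assertions now follow from \eqref{eq:onU}, Lemma~\ref{lem:screen} and \eqref{eq:PE}, because $N^{-1}\le\eps_P\wedge n^{-1/2}$ and $U=\R^d$ when $T=1$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
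If $K=\infty$, we use $\lceil\log_2n\rceil$ waves; by Lemma~\ref{lem:ladders}(iii), the bounds of Theorem~\ref{thm:upper} then hold with $\Psi_\infty$ and a factor $C\Lambda^C$. Suppose that $\eps_P\le\eps_Q$. Take $T:=1-\phi+\Delta$ if this is at most $1/2$, and $T:=1$ otherwise. Then $T\le4\max(1-\phi,\Delta)$, so Lemma~\ref{lem:ladders}(i) and (ii) give
\[
\Psi_K(L^*,T)\le4^{1+\alpha}\{\Psi_K(L^*,1-\phi)+\Delta^{1+\alpha}\},
\]
and the first bound in Theorem~\ref{thm:upper} suffices. If $\eps_P>\eps_Q$, take $T:=1$ and use the second bound together with Lemma~\ref{lem:ladders}(iv).
\end{proof}

\section{Proof of the lower bound in Theorem~\ref{thm:main}}\label{sec:lower}

We turn a ladder into a random problem. A lattice of atoms contains nested random sets $R_0\supseteq\cdots\supseteq R_{K+1}$. On $R_j$ the size of $u$ is at most of order $t_j$, for $j\le K$, and $u$ is positive only at the atoms of $R_{K+1}$. We show that $j$ waves reveal almost nothing about whether a typical atom of $R_j$ belongs to the later sets.

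Write $k:=d_Q$. Fix $K\in\N$ and an $n$-ladder $\bt$, put $\xi:=t_0^{\alpha/\gamma}$, and fix $p\in(0,1/2]$ and a number $\nu$ with
\begin{equation}\label{eq:nu}
\xi t_K^D\le\nu\le t_K^\alpha,\qquad nt_j^2\max(\nu,\xi t_j^D)\le t_{j-1}^\alpha\quad\text{for }j\in[K].
\end{equation}
Constants $C$ may now depend on $\theta$ and $K$. The constant $c\in(0,1/2]$ is chosen sufficiently small in terms of them, and $c_1:=c^{k+1/\gamma}$.

\subsection{The marginals}

Choose an orthonormal basis $e_1,\ldots,e_d$ of $\R^d$ such that the first Cartesian coordinates of $e_1,\ldots,e_k$ are positive and rationally independent. Let $q$ be the largest power of two with $q^k\nu\le t_0^\alpha$, and put $a:=c(\nu/\xi)^{1/k}$. The \emph{atoms} are the points of
\[
G:=\Bigl\{a\sum_{i=1}^kz_ie_i:z\in[q]^k\Bigr\}.
\]
Their first Cartesian coordinates are positive and distinct. Let $\sigma$ be the law of $-Se_1$, where $\Prob(S\le s)=s^k$ for $s\in[0,1]$; we call its support the \emph{segment}. Let $\pi_k$ be the uniform distribution on $G$. For $k<k'\le d$, let $\pi_{k'}$ be the law of $Z+S'e_{k+1}$, where $Z\sim\pi_k$ and $S'$ are independent and $\Prob(S'\le s)=s^{k'-k}$ for $s\in[0,1]$. With $k'\in\{k,d_P\}$, set
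\begin{align*}
\mu_Q&:=(1-w_Q)\sigma+w_Q\pi_k,&w_Q&:=c_1q^k\nu,\\
\mu_P&:=(1-w_P)\sigma+w_P\pi_{k'},&w_P&:=t_0^{\alpha/\gamma_P}(aq)^k.
\end{align*}
Each atom has $\mu_Q$-mass $c_1\nu$. We have $w_Q\le c_1t_0^\alpha$. Also $w_P\le c^kt_0^{\alpha(1+1/\gamma_P-1/\gamma)}\le c^k$, because $\gamma_P(1-\gamma)\le\gamma$.

\begin{lemma}\label{lem:marginals}
For small $c$, these marginals satisfy Assumption~\ref{as:tails}.
\end{lemma}
\begin{proof}
Let $\mu:=(1-w)\sigma+w\pi_{k'}$ with $w\le1/2$, and let $r\in(0,1)$. A ball of radius $r$ centred on the segment contains a piece of it of length $r$, which has $\sigma$-mass at least $r^k$. So $\omega_{\mu,k'}\ge1-w$ on the segment. Now let $x\in G$. If $r\ge2\sqrt k\,aq$, then $B_r(x)\supseteq B_{r/2}(0)$, which has $\mu$-mass at least $(r/2)^k/2$. Otherwise $B_{r/2}(x)$ contains at least $\{r/(4\sqrt k\,a)\}^k$ atoms, so $\mu(B_r(x))\ge w\{r/(4\sqrt k\,aq)\}^k(r/2)^{k'-k}$. With $c_0:=(4\sqrt k)^{-d_P}$, we obtain $\omega_{\mu,k'}\ge c_0\min\{1,w/(aq)^k\}$ on $G$.

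On $G$, therefore, $\omega_{\mu_Q,k}\ge c_0c^{1/\gamma}\xi$ and $\omega_{\mu_P,d_P}\ge\omega_{\mu_P,k'}\ge c_0t_0^{\alpha/\gamma_P}$. Assumption~\ref{as:tails} follows provided that
\[
w_Q\le\min(c_0^\gamma c,\ c_0^{\gamma_P})\,t_0^\alpha\qquad\text{and}\qquad C_{P,Q}\min\{(1-w_Q)^\gamma,(1-w_P)^{\gamma_P}\}\ge1.
\]
Both hold for small $c$, since $k+1/\gamma>1$ and $C_{P,Q}>1$.
\end{proof}

\subsection{A random target regression function}

Put $\nu_0:=t_0^\alpha$, $\nu_{K+1}:=\nu$ and $\nu_j:=\max(\nu,\xi t_j^\alpha t_{j-1}^{D-\alpha})$ for $j\in[K]$. As $\alpha\le D$,
\begin{equation}\label{eq:nuj}
\nu_{j+1}\le\max(\nu,\xi t_j^D)\le\nu_j\le t_j^\alpha\qquad\text{for }j\in[K].
\end{equation}
Let $q_j$ be the largest power of two with $q_j^k\nu\le\nu_j$, and divide $G$ into cubes of $q_j^k$ atoms, called \emph{level-$j$ blocks}. These partitions are nested; level $0$ is $G$ itself and level $K+1$ consists of single atoms. Toss an independent coin for every block at every level $j\in[K+1]$, with heads probability $(t_j/t_{j-1})^\alpha$ if $j\le K$ and $p$ if $j=K+1$. Each atom has $K+1$ coins, those of the blocks containing it. Let $R_j$ be the set of atoms whose first $j$ coins are heads, so that $\Prob(x\in R_j)=(t_j/t_0)^\alpha$ for $j\le K$, and let $F:=R_{K+1}$. With $\tau_j:=c^\beta t_j$, define $\eta_Q:=1/2+u$ by
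\begin{equation}\label{eq:u}
4u(y):=-\min\Bigl\{1,\ \min_{0\le j\le K}\max\bigl(\tau_j,\dist(y,R_j)^\beta\bigr)\Bigr\}+2\bigl(\tau_K-\dist(y,F)^\beta\bigr)_+ .
\end{equation}
Then $|u|\le1/4$, and Assumption~\ref{as:smooth} holds. Since $a^\beta\ge\tau_K$, the second term vanishes on the segment and on $G\setminus F$. In particular, $u=\tau_K/4$ on $F$ and $u=-\tau_K/4$ on $R_K\setminus F$.

\begin{lemma}\label{lem:margin}
For small $c$, there is an event $\mathcal A$, determined by the coins at levels at most $K$, on which Assumption~\ref{as:margin} holds, and such that $\Prob(\mathcal A\mid x\in R_K)\ge7/8$ for every $x\in G$. Moreover,
\begin{equation}\label{eq:F}
\E\bigl(|F\setminus\{x\}|\bigm|x\in R_K\bigr)\le(K+1)\,p\,t_K^\alpha/\nu .
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the event that, for each $j\in[K]$, the set $R_j$ consists of at most $8K(K+1)2^kt_j^\alpha/\nu_j$ level-$j$ blocks. Condition on $x\in R_K$. A level-$j$ block whose last common ancestor with $x$ is at level $i\le j$ lies in $R_j$ with probability $(t_j/t_i)^\alpha$. By \eqref{eq:nuj}, there are at most $(q_i/q_j)^k\le2^kt_i^\alpha/\nu_j$ such blocks. Summing over $i$ and applying Markov's inequality gives the bound on the probability of $\mathcal A$. The same count for single atoms, with $q_i^k\le t_i^\alpha/\nu$, gives \eqref{eq:F}.

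Now suppose that $\mathcal A$ holds, and write $4\zeta=c^\beta t$. Since $4|u(-se_1)|\ge s^\beta$, the segment contributes at most $\min\{1,(4\zeta)^D\}\le4^\alpha\zeta^\alpha$ to $\mu_Q(|u|<\zeta)$. The atoms contribute nothing if $t\le t_K$, and at most $w_Q\le c_1t^\alpha$ if $t>t_0$. If $t_j<t\le t_{j-1}$, then every atom with $|u|<\zeta$ is within distance $ct^{1/\beta}$ of $R_j$. The total mass of such atoms is at most
\[
c_1\nu\cdot\frac{Ct_j^\alpha}{\nu_j}\Bigl(q_j+\frac{2ct^{1/\beta}}a\Bigr)^k
\le Cc_1\frac{t_j^\alpha}{\nu_j}(\nu_j+\xi t^D)
\le Cc_1\Bigl(t_j^\alpha+\frac{t^D}{t_{j-1}^{D-\alpha}}\Bigr)\le Cc_1t^\alpha .
\]
Finally, $Cc_1t^\alpha\le Cc^{1/\gamma}4^\alpha\zeta^\alpha\le\zeta^\alpha$ for small $c$, because $\alpha\beta\le k$. The result follows as $C_M\ge1+4^\alpha$.
\end{proof}

\subsection{The information gained in each wave}

Suppose that a source distribution has been attached to each outcome of the coins. Fix an audit and an atom $x$, and condition on all coins except those of $x$. Let $\mathcal U_j$ be the set of functions \eqref{eq:u} obtained when the first $j$ coins of $x$ are heads and its other coins are arbitrary. Thus $\mathcal U_K=\{u^+,u^-\}$, according to whether or not $x\in F$. Let $P^\pm$ be the corresponding source distributions, and let $\delta(x)$ be the total variation distance between the laws of everything the auditor sees in these two cases.

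\begin{lemma}\label{lem:tv}
For small $c$, we have $|G|^{-1}\sum_{x\in G}\E\,\delta(x)\le1/2$ in each of the following cases:
\begin{enumerate}[(i)]
\item the audit has $K$ waves, and $P$ does not depend on the coins;
\item the audit is sequential, the ladder is $(t,t)$, and $n_P\,\mathrm{KL}(P^-,P^+)\le1/4$ always.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j\in[K]$. The members of $\mathcal U_j$ share $R_0,\ldots,R_j$, so any two differ by at most $\tau_j$. Their later sets differ only inside the level-$(j+1)$ block of $x$, which is contained in $R_j$. If $y$ is at distance at least $\tau_j^{1/\beta}$ from this block, then each $z$ in the block has $\max(\tau_i,\|y-z\|^\beta)=\|y-z\|^\beta$ for all $i\ge j$, and has no effect on the second term of \eqref{eq:u}. So all members of $\mathcal U_j$ agree at $y$. By \eqref{eq:nuj}, they therefore agree outside a ball about $x$ of radius $C\max(a,\tau_j^{1/\beta})$. Let $V_j(x)$ be the number of queries in this ball. Any point lies in the balls of at most $C\max(\nu,\xi t_j^D)/\nu$ atoms, and $|G|\nu\ge2^{-k}t_0^\alpha$. Hence \eqref{eq:nu} gives
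\begin{equation}\label{eq:budget}
\frac1{|G|}\sum_{x\in G}V_j(x)\le\frac{Cn\max(\nu,\xi t_j^D)}{t_0^\alpha}\le\frac{C}{t_j^2}\Bigl(\frac{t_{j-1}}{t_0}\Bigr)^\alpha .
\end{equation}

(i) Let $\delta_j(x)$ be the largest total variation distance between the laws, under two members of $\mathcal U_j$, of the data up to the end of wave $j$. Then $\delta_0(x)=0$ and $\delta_K(x)=\delta(x)$. Let $u^{j-1}\in\mathcal U_{j-1}$ be obtained from the tossed coins by turning the first $j-1$ coins of $x$ to heads. Given $u'\in\mathcal U_j$, consider the hybrid experiment in which waves $1,\ldots,j-1$ are answered using $u^{j-1}$ and wave $j$ using $u'$. Its law is within $\delta_{j-1}(x)$ of the law under $u'$. In every hybrid, the queries of wave $j$ have the same law as under $u^{j-1}$. As all label probabilities lie in $[1/4,3/4]$, the Kullback--Leibler divergence between two hybrids is at most $C\tau_j^2\E_{u^{j-1}}V_j(x)$. By Pinsker's inequality,
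\[
\delta_j(x)\le2\delta_{j-1}(x)+C\tau_j\{\E_{u^{j-1}}V_j(x)\}^{1/2}.
\]
The function $u^{j-1}$ is distributed as $u$ given $x\in R_{j-1}$. The average of $\E_{u^{j-1}}V_j(x)$ over the coins is therefore at most $(t_0/t_{j-1})^\alpha\,\E V_j(x)$. By Jensen's inequality and \eqref{eq:budget}, the last term in the display averages to at most $Cc^\beta$ over the coins and $x$. Iterating, the average of $\delta(x)$ is at most $C2^Kc^\beta$.

(ii) Here $R_1=G$. The chain rule and Pinsker's inequality give $2\delta(x)^2\le1/4+C\tau_1^2\E_{u^-}V_1(x)$. The function $u^-$ is distributed as $u$ given an event of probability $1-p\ge1/2$. By \eqref{eq:budget}, the last term averages to at most $Cc^{2\beta}$.
\end{proof}

We use this lemma in the manner of Assouad. Suppose that, for each $x$, conditionally on $x\in R_K$, there is probability at least $3/4$ that both outcomes of the last coin of $x$ give pairs in $\Pcl$. Given $x\in R_K$ and the coins of the other blocks, $\hat f$ errs at $x$ with probability at least $p\{1-\delta(x)\}$, and an error costs $c_1\nu\tau_K/2$. Averaging the excess risk over those outcomes that lie in $\Pcl$, we obtain, in either case of Lemma~\ref{lem:tv},
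\begin{equation}\label{eq:assouad}
\sup_{\Pcl}\E\,\exc(\hat f)\ge\sum_{x\in G}\frac{c_1\nu\tau_K}2\Bigl(\frac{t_K}{t_0}\Bigr)^\alpha p\Bigl\{\frac34-\E\,\delta(x)\Bigr\}\ge\frac{c_1c^\beta}{2^{k+3}}\,p\,t_K^{1+\alpha}.
\end{equation}

\subsection{Difficulty of finding the cells}

\begin{lemma}\label{lem:cells}
For $K\in\N\cup\{\infty\}$, we have $\mathfrak R_K\ge c_*\Psi_K(L^*,1-\phi)$, with $c_*>0$ depending only on $\theta$ and $K$.
\end{lemma}
\begin{proof}
Take an $n$-ladder with $t_0\le1-\phi$. For sequential audits, take a constant ladder $(t,t)$ and carry out the construction with $K=1$. Let $k':=k$,
\[
\nu:=\min\bigl\{t_K^\alpha,\max(1/m(\bt),\xi t_K^D)\bigr\},\qquad p:=c\min(1,L^*\nu/t_K^\alpha).
\]
Then \eqref{eq:nu} holds, and $p\,t_K^{1+\alpha}$ is at least $c$ times the value of the ladder.

Using $2|F|$ splits in the first Cartesian coordinate, enclose each point of $F$ in a slab that contains no other atom and misses the segment. On these slabs use the transfer function
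\[
g^+(z):=\tfrac12-\tfrac{\tau_0}4+\phi\bigl(z-\tfrac12-\tfrac{\tau_K}4\bigr),
\]
which takes values in $[0,1]$ because $\tau_0\le1-\phi$. On the other cells use the function $g^-$ that equals $1/2-\tau_0/4$ on $(1/2-\tau_0/4,1/2)$ and is the identity elsewhere. Both satisfy the slope condition in Assumption~\ref{as:transfer}. Put $\eta_P:=g^\pm\circ\eta_Q$ on the respective cells. By \eqref{eq:u}, at every point $y$ of $G$ or of the segment,
\[
\eta_P(y)=\tfrac12-\tfrac14\min\bigl\{1,\max\bigl(\tau_0,\dist(y,G)^\beta\bigr)\bigr\}.
\]
So neither $P$ nor the restriction of $\eta_P$ to the support of $\mu_Q$ depends on the coins. For a constant ladder, the same is true with the identity in place of $g^-$.

Assumption~\ref{as:transfer} holds whenever $2|F|+1\le L^*$, since cells can be split further. As $L^*\ge3$, we have $\lfloor(L^*-1)/2\rfloor\ge L^*/4$. Thus, by \eqref{eq:F},
\[
\Prob\bigl(|F\setminus\{x\}|\ge\lfloor(L^*-1)/2\rfloor\bigm|x\in R_K\bigr)\le4(K+1)c\le1/8 .
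\]
Together with Lemmas~\ref{lem:marginals}--\ref{lem:tv}, this shows that \eqref{eq:assouad} applies.
\end{proof}

\subsection{Limits of the source and completion of the proof}

\begin{lemma}\label{lem:source}
We have $\mathfrak R_\infty\ge c_*(\eps_P\wedge\eps_Q)^{1+\alpha}$, with $c_*>0$ depending only on $\theta$.
\end{lemma}
\begin{proof}
Let $\eps$ be the larger of the two summands in $\eps_P$, and let $t:=\eps\wedge\eps_Q$. Use the ladder $(t,t)$, with $\nu:=\xi t^D$, $p:=1/2$ and $k':=d_P$. Then \eqref{eq:nu} holds and $a=ct^{1/\beta}$. On every cell use $g(z):=1/2+\phi(z-1/2)$.

If $\eps=\Delta/\phi$, let $u_0$ be given by \eqref{eq:u} without its second term, and put $\eta_P:=1/2+\phi u_0$. This does not depend on the coins, and $|\eta_P-g\circ\eta_Q|\le\phi t/2\le\Delta$. Otherwise put $\eta_P:=g\circ\eta_Q$. The last coin of $x$ affects $\eta_P$ only on $B_a(x)$, which has $\mu_P$-mass $w_Pq^{-k}a^{d_P-k}=t^{\alpha/\gamma_P}a^{d_P}$. Hence
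\[
n_P\,\mathrm{KL}(P^-,P^+)\le Cc^{2\beta}\phi^2n_P\,t^{b_P+\alpha/\gamma_P}\le Cc^{2\beta}\le1/4 .
\]
In both cases Lemmas~\ref{lem:marginals}, \ref{lem:margin} and~\ref{lem:tv}(ii) show that \eqref{eq:assouad} applies, and $t\ge(\eps_P\wedge\eps_Q)/2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Combine Lemmas~\ref{lem:cells} and~\ref{lem:source}, using $\mathfrak R_K\ge\mathfrak R_\infty$.
\end{proof}

\appendix
\section{Auxiliary results}

\subsection{Properties of ladders}

\begin{lemma}\label{lem:ladders}
Suppose that $\alpha\le D$, and let $L\in[1,\infty]$ and $T\in(0,1]$.
\begin{enumerate}[(i)]
\item If $\bt$ is an $\bar n$-ladder, $\bar n\le n$ and $0<\kappa\le(\bar n/n)^{1/2}$, then $\kappa\bt$ is an $n$-ladder whose value is at least $\kappa^{1+\alpha}$ times that of $\bt$.
\item $(T\wedge n^{-1/2})^{1+\alpha}\le\Psi_\infty(L,T)\le\Psi_K(L,T)\le T^{1+\alpha}$.
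\item If $K\ge\log_2n$, then $\Psi_K(L,T)\le C\Psi_\infty(L,T)$, where $C$ depends only on $\alpha$.
\item If $\gamma\le\sum_{0\le j<K}(b/\alpha)^j$, then $\Psi_K(\infty,1)=\eps_Q^{1+\alpha}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $b-\alpha+\alpha/\gamma\ge2$. In (i), this shows that \eqref{eq:ladder} is preserved, and the load is multiplied by $(n/\bar n)\kappa^{2-\alpha}\le\kappa^{-\alpha}$. For (ii), use the constant ladder at $T\wedge n^{-1/2}\le\eps_Q$.

For (iii), if $t_K\le T/n$ then (ii) applies. Otherwise $t_j\ge t_{j-1}/2$ for some $j$. Then \eqref{eq:ladder} gives $t_j\le2^{\alpha/2}\eps_Q$, and the value is at most $2^\alpha\min(t_j^{1+\alpha},Lt_j^{\alpha-1}/n)$. Compare this with the constant ladder at $2^{-\alpha/2}t_j$.

Part (iv) is clear for $K=\infty$. For finite $K$, put $y_j:=\log(t_j/\eps_Q)$, so that \eqref{eq:ladder} reads $by_j\le\alpha y_{j-1}-\alpha y_0/\gamma$. If $y_0<0$, then $y_K<0$. Otherwise
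\[
y_K\le y_0\Bigl(\frac\alpha b\Bigr)^K\Bigl\{1-\frac1\gamma\sum_{0\le j<K}\Bigl(\frac b\alpha\Bigr)^j\Bigr\}\le0.
\]
So $t_K\le\eps_Q$, with equality for the constant ladder at $\eps_Q$.
\end{proof}

\subsection{Auditing with a known tree}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
We apply the elimination scheme of \citet{BBL} within each cell. On $\mathcal X_\ell$ we have $f^*=\one_{\{\eta_P\ge h_\ell\}}$, where $h_\ell:=g_\ell(1/2)$. Maintain a set $H_\ell$ of candidate thresholds, initially $[0,1]$. For $h<h'$, let $I_\ell(h,h'):=\mathcal X_\ell\cap\{h\le\eta_P<h'\}$, and let $O_\ell$ be the union of these sets over $h,h'\in H_\ell$. Put $J:=\lceil\log_2n\rceil$, $k:=\lfloor n/(JL^*)\rfloor$ and $\delta:=(C'\log(n)/k)^{1/2}$, with $C'$ a large constant. We may assume that $k\ge1$ and $\delta\le1$, since the result is otherwise trivial.

In each of $J$ stages, query $k$ points drawn from $\mu_Q(\,\cdot\mid O_\ell)$, for each $\ell$ with $\mu_Q(O_\ell)>0$. By the Vapnik--Chervonenkis inequality for intervals, with probability at least $1-n^{-(1+\alpha)}$ the empirical estimates of $\int_{I_\ell(h,h')}u\,d\mu_Q$ have error at most $\delta\mu_Q(O_\ell)$, for all stages, cells and $h,h'\in H_\ell$. Discard $h$ if such an estimate is below $-\delta\mu_Q(O_\ell)$, and discard $h'$ if it is above $\delta\mu_Q(O_\ell)$.

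On this event $h_\ell$ is never discarded. For any surviving $h$, the integral of $|u|$ over the set between $h$ and $h_\ell$ is at most $2\delta\mu_Q(O_\ell)$. Let $w_j$ and $e_j$ be the mass of $\bigcup_\ell O_\ell$ after stage $j$ and the integral of $|u|$ over it. By monotone convergence, $e_j\le4\delta w_{j-1}$. Assumption~\ref{as:margin} gives $w_j\le C_M\zeta^\alpha+e_j/\zeta$ for every $\zeta>0$, so $w_j\le Ce_j^{\chi}$ with $\chi:=\alpha/(1+\alpha)$. Iterating from $e_0\le1$ yields
\[
e_J\le(C\delta)^{(1+\alpha)(1-\chi^J)}\le C\delta^{1+\alpha},
\]
because $\delta\ge n^{-1/2}$ and $\chi^J\log n$ is bounded. Any choice of surviving thresholds has excess risk at most $2e_J$.
\end{proof}

\end{document}
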